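\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\title{\bf The Entropy Lost by a $k$-Agent Template\\ in Multi-Agent Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalable supervisor for a multi-agent discrete-event system is computed from a model with $k$ agents per group and is then applied to arbitrarily many agents. We ask how much behavior is lost in this way, measured by the entropy of the observed relabeled language. We assume that agents of one group share no events and that the specification is regular, prefix-closed, and constrains only relabeled observable events. Controllability is not imposed. We prove that the loss is $O(1/k)$ and that this order is attained. If the specification is strongly connected and can return to its initial state with all template states occupied, only three rates are possible: the loss is eventually zero, it is $e^{-\Theta(k)}$, or it is asymptotic to $\Lambda/k^2$. Which case occurs is then decidable, and $\Lambda$ is the decay rate of a Brownian confinement probability. For the small factory, $\Lambda$ is a Dirichlet eigenvalue of the unit square.
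\end{abstract}

\section{Introduction}

Many plants consist of a few kinds of machines, each present in a large and changing number of copies. A monolithic supervisor for such a multi-agent discrete-event system (DES) is tied to the number of copies, so one would rather compute the supervisor once, from a small model.

Verification and control of similar agents are studied in \cite{RL}, and synthesis from agent and requirement templates in \cite{SL}. Liu, Cai and Li \cite{LCL} compose $k_i$ agents of each group $i$, erase their identities by a relabeling map, and synthesize a \emph{scalable supervisor} for the resulting model. Liu, Komenda and Li \cite{LKL} extend this method to partial observation and give sufficient conditions for safety and maximal permissiveness. Masopust \cite{Mas} shows that one of these conditions is PSPACE-complete to verify for a given plant, and refutes a structural test proposed for it. We do not rely on these conditions.

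The choice of $k_i$ is described in \cite{LKL} as a trade-off between expressiveness and complexity, and it is observed there that the small model typically has strictly less behavior than the relabeled plant. To our knowledge, the trade-off has not been quantified. We therefore ask: \emph{how much behavior is lost with $k$ agents in the model, and how fast does the loss decay with $k$?} We measure behavior by its exponential growth rate, or entropy \cite{CM}, which has served as a measure of freedom of action in \cite{ACD}. When different groups share no events, our loss is the worst-case entropy gap between the relabeled observations under the monolithic and the scalable supervisor.

We give three answers, all for prefix-closed regular specifications on relabeled observable events and for groups without internal shared events. Firstly, the loss is $O(1/k)$, and one fully observed group can attain this order. Secondly, under an occupancy assumption (A3), the limit entropy is given by finitely many concave programs, and the loss is eventually zero, exponentially small, or $(\Lambda+o(1))/k^2$. Assumption (A3) holds for the buffer of the small factory, and it is no restriction when there is no specification. Under it, a tolerance $\eps$ requires $O(1)$, $\Theta(\log(1/\eps))$, or about $\sqrt{\Lambda/\eps}$ agents. Finally, under (A3) the case that occurs is decidable, and without a specification it is decidable in polynomial time.

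The closest quantitative results concern situations in which a string determines a walk. Growth rates of shuffles over disjoint alphabets are studied in \cite{MZ}. The capacity of codes with bounded running sum \cite{Chien} is our problem for the template $(ab)^*$. Garbit and Raschel \cite{GR} determine the growth rate of walks in a cone by an exponential change of measure, and inverse-square laws for confined random walks go back to Mogul'skii \cite{Mog}. We use both of these techniques. The new difficulty is that a relabeled, partially observed string does not determine how many agents are in each state. It may have exponentially many executions, and it must be counted once. Other borrowed ideas are credited where they are used.

Section~\ref{pre} fixes notation. Section~\ref{loss} defines the loss and proves the general bound. Section~\ref{three} presents the three rates, with the main estimates deferred to Section~\ref{proofs}. Section~\ref{verif} shows how to decide the rate, and Section~\ref{concl} concludes.

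\section{Preliminaries}\label{pre}

A \emph{generator} ${\bf G}$ is a finite deterministic automaton with a partial transition function, and $L({\bf G})$ is its prefix-closed language. The plant ${\bf G}$, over $\Sigma$, is the synchronous product of agents ${\bf G}_{ij}$, where $1\le i\le l$ and $1\le j\le n_i$. A letter-to-letter \emph{relabeling} $R:\Sigma^*\to T^*$ maps each $L({\bf G}_{ij})$ onto the language of a \emph{template} ${\bf H}_i$, and the alphabet of ${\bf G}_{ij}$ onto the alphabet $T_i$ of ${\bf H}_i$. Here $T=\bigcup_iT_i$, and the $T_i$ may overlap. The relabeling preserves the observability status of events. Thus $RP=P_RR$ for the natural projections $P:\Sigma^*\to\Sigma_o^*$ and $P_R:T^*\to T_o^*$.

For $L''\subseteq L'\subseteq L$, the language $L''$ is \emph{relatively observable} with respect to $L'$ and $L$ if $s\sigma\in L''$, $s'\in L'$, $s'\sigma\in L$ and $P(s)=P(s')$ imply $s'\sigma\in L''$. The largest such $L''$ is denoted by $\sup\mathcal O(L',L)$. On $T^*$ the same definition is used with $P_R$.

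We write $|w|$ for the length of a string $w$ and $[w]$ for its vector of letter counts. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and vectors are compared coordinatewise. The \emph{entropy} of a nonempty language is
\[
h(L)=\limsup_{n\to\infty}\frac1n\log\#\{w\in L: |w|\le n\}.
\]
Two standard facts are used repeatedly.

\smallskip
\noindent (F1) In a finite graph with edges labeled by letters or by the empty string, the entropy of the path labels is the maximum, over vertices $o$, of the entropy of the labels of closed walks at $o$. Indeed, every path consists of boundedly many closed walks and single edges. The entropy is unchanged if paths must start at a root from which all vertices are reachable.

\noindent (F2) A vector $v$ in a cone with finitely many fixed generators is a nonnegative combination of them with coefficients $O(\|v\|)$. This follows from Carath\'eodory's theorem.

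\section{Entropy Loss of the Scalable Supervisor}\label{loss}

The following assumptions hold throughout the paper.

\smallskip
\noindent (A1) Agents of the same group have pairwise disjoint alphabets.

\noindent (A2) The specification is $E=R^{-1}(F)$, where $F=P_R^{-1}(L({\bf S}))$ for a generator ${\bf S}$ over $T_o$, with state set $Z$ and initial state $z_0$.
\smallskip

Assumption (A1) is called (SEF) in \cite{LKL}. Under full observation, (A2) allows every nonempty prefix-closed regular $F$.

Fix positive integers $\kappa_1,\dots,\kappa_l$, for instance all equal to one. For $k\ge1$, the model with $\kappa_ik$ agents in group $i$ is
\[
{\bf M}(k)=\big\|_{i=1}^{l}\,R\Big(\big\|_{j=1}^{\kappa_ik}{\bf G}_{ij}\Big).
\]
The monolithic and the scalable supervisor of \cite{LKL} are given by
\begin{align*}
L({\bf SUP}_o)&=\sup\mathcal O\big(E\cap L({\bf G}),L({\bf G})\big),\\
L({\bf SSUP}_o)&=R^{-1}\sup\mathcal O\big(F\cap L({\bf M}(k)),L({\bf M}(k))\big).
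\end{align*}
We have intersected $F$ with the model, as the definition of $\sup\mathcal O$ requires. As in \cite{LKL}, controllability is not imposed.

\begin{definition}
Let $L_k=L({\bf S})\cap P_R(L({\bf M}(k)))$ and $h_k=h(L_k)$. The languages $L_k$ increase with $k$, so $h_\infty=\lim_k h_k$ exists. The \emph{loss} at $k$ is $h_\infty-h_k$.
\end{definition}

Our theorems on the loss allow shared events between templates. Without such events the loss has the following meaning.

\begin{proposition}
Let the alphabets $T_i$ be pairwise disjoint. Then $h_\infty-h_k$ is the supremum, over all plants with $n_i\ge\kappa_ik$, of
\[
h\big(P_RR(L({\bf SUP}_o))\big)-h\big(P_RR(L({\bf SSUP}_o)\cap L({\bf G}))\big).
\]
\end{proposition}
\begin{proof}
Membership in $E$ or $F$ depends only on the observation, so both supremal languages equal their first arguments. All agents have disjoint alphabets. Hence $R(L({\bf G}))$ is the shuffle of $n_i$ copies of each $L({\bf H}_i)$, and it contains $L({\bf M}(k))$. The second language in the display is therefore $L_k$. The first is $L({\bf S})\cap P_RR(L({\bf G}))$. It increases with each $n_i$, and it equals $L_n$ when $n_i=\kappa_in$ for all $i$.
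\end{proof}

We describe $L_k$ by counting agents. Let $Q$ be the disjoint union of the state sets of the templates, and call the transitions of ${\bf S}$ \emph{arcs}. A \emph{move} consists of an event $\tau$, a $\tau$-transition of each ${\bf H}_i$ with $\tau\in T_i$, and, if $\tau$ is observable, a $\tau$-arc. Let $\E$ be the set of moves. The \emph{effect} $\Delta e\in\mathbb Z^Q$ of a move is the change it causes in the numbers of agents in the template states. Let $\lambda e$ be the unit vector of its arc, or zero if it is unobservable. We extend $\Delta$ and $\lambda$ linearly to $\RR^\E$.

A \emph{configuration} is a pair $(z,m)\in Z\times\mathbb N^Q$. A move is enabled if its source states are occupied and its arc, if it has one, starts at $z$. Let $m_0$ put $\kappa_i$ agents in the initial state of each ${\bf H}_i$, and let $\N_k$ be the finite graph of configurations reachable from $(z_0,km_0)$. A \emph{run} is a sequence of successively enabled moves, and its \emph{trace} is its sequence of arcs. A run remains a run when agents are added. By (A1) and the determinism of ${\bf S}$, the strings of $L_k$ correspond bijectively to the traces of runs from $(z_0,km_0)$. Implied constants may depend on the templates, on ${\bf S}$ and on the $\kappa_i$.

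\subsection{A general bound}

To execute a run with fewer agents, we cut it into cycles and reorder them by the Steinitz lemma, as is done for Petri nets in \cite{Ler}. Reordering may merge different traces, so we need a version with few permutations. We obtain it by applying Chobanyan's transference argument \cite{Cho} at every scale. We also use the following theorem of B\'ar\'any and Grinberg \cite{BG}: the terms of a finite sequence in the unit ball of $\RR^d$ can be given signs so that all signed partial sums have norm at most $2d$.

\begin{lemma}\label{steinitz}
For every $J\ge1$ there is a set of at most $256^J$ permutations with the following property. Every sequence of $J$ vectors in the unit ball of $\RR^d$ with sum zero is reordered by one of them so that all partial sums have norm at most $3(d+1)$.
\end{lemma}
\begin{proof}
Pad the sequence with zeros to length $2^r<2J$. A \emph{pass at level $i$} cuts the current sequence into chunks of length $2^i$, and signs the chunk sums so that the signed partial sums $S'_t$ have norm at most $2d\,2^i$. It then lists the positive chunks in order, followed by the negative chunks in reverse order.

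Let $S_t$ be the sum of the first $t$ old chunks. Since the total is zero, each new partial sum at a chunk boundary equals $(S_t+S'_t)/2$ or $-(S_t-S'_t)/2$ for some $t$. A bound $M$ on all partial sums thus becomes $M/2+(d+1)2^i$. Two passes turn the bound $3(d+1)2^{i+1}$ into $3(d+1)2^i$.

Initially $2^r$ is a bound. Perform two passes at each of the levels $r-1,\dots,0$, and delete the padding. The permutation is determined by the signs, and there are fewer than $4\cdot2^r<8J$ of them.
\end{proof}

\begin{theorem}\label{general}
Under (A1) and (A2), $h_\infty-h_k=O(1/k)$.
\end{theorem}
\begin{proof}
\emph{Step 1: a graph independent of $k$.}
Let $\Gamma$ be the finite coverability graph of Karp and Miller \cite{KM}. Its nodes are pairs $(z,\mu)$ with $\mu\in(\mathbb N\cup\{\omega\})^Q$. The root has $z=z_0$, the value $\omega$ at the initial template states, and $0$ elsewhere. Each enabled move gives one edge, whose target is obtained by executing the move and then accelerating zero or more times. An acceleration of $(z,\mu)$ uses a sequence $u$ of moves that led to it from an ancestor $(z,\mu')$ with $\mu'\le\mu$, and puts $\omega$ wherever $\mu'<\mu$. Every run from an initial configuration follows a path of $\Gamma$.

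For every node $(z,\mu)$ and integer $b\ge1$, some $\N_k$ with $k=O(b)$ contains a configuration $(z,m)$ with $m=\mu$ on the finite coordinates of $\mu$ and $m\ge b$ on the others. We prove this along the construction of $\Gamma$. For the root take $k=b$, and for a move start with $b+1$ in place of $b$. For an acceleration, start with $(|u|+1)b$ and repeat $u$ exactly $b$ times. This is possible because, on the finite coordinates, $u$ is enabled and has effect $\mu-\mu'\ge0$.

Within a strongly connected component of $\Gamma$ the set of $\omega$-coordinates is constant. Hence all paths in a component that start at a given node, and whose prefixes have effects of norm at most $b$, are runs from one configuration of some $\N_k$ with $k=O(b)$.

\emph{Step 2: closed walks.}
Fix $k'$ with $h_{k'}>0$, and apply (F1) to the reachable product of $\N_{k'}$ and $\Gamma$. We obtain a node $o$ of $\Gamma$ such that, for infinitely many $n$, the closed walks at $o$ with effect zero have at least $e^{n(h_{k'}-o(1))}$ distinct traces of length $n$.

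Let $\Gamma'$ consist of all edges of $\Gamma$ that lie on closed walks at $o$ with effect zero. Fix one such walk $\Omega$ that uses all of these edges. Both objects depend only on $o$, so the constants below do not depend on $k'$. For each node $\nu$ of $\Gamma'$, split $\Omega=\alpha_\nu\beta_\nu$ at a visit to $\nu$.

\emph{Step 3: reordering.}
Fix $\ell\ge1$. For each of the above traces $w$, choose a walk and cut it into $j=\lceil n/\ell\rceil$ pieces, all but the last with exactly $\ell$ observable moves. In each piece, delete cycles of unobservable moves until none is left. The pieces now have length $O(\ell)$. Replace each piece $u$ from $\nu$ to $\nu'$ by the closed walk $\alpha_\nu u\beta_{\nu'}$. The added effects cancel in total.

The total effect $s$ of the deleted cycles is minus that of these $j$ walks, so $\|s\|=O(j\ell)$. By (F2), $s=\sum_\gamma t_\gamma\Delta[\gamma]$ with $0\le t_\gamma=O(j\ell)$, where $\gamma$ ranges over the simple unobservable cycles of $\Gamma'$. For each $\gamma$, with starting node $\nu$, add $\lfloor t_\gamma/\ell\rfloor$ copies of $\alpha_\nu\gamma^\ell\beta_\nu$. We now have $J=O(j)$ closed walks at $o$, each of length $O(\ell)$, with total effect $O(\ell)$.

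Apply Lemma~\ref{steinitz} to their effects and one extra vector that makes the sum zero, and then discard the extra vector. In the resulting concatenation all prefixes have effect $O(\ell)$. By Step~1 it is a run from a fixed configuration of $\N_{C\ell}$, where $C$ is a constant. Its trace $w'$ has length $n+O(j)$.

\emph{Step 4: counting.}
The trace $w$ can be recovered from $w'$, the number $J$, the permutation and the nodes at the cuts. Indeed, these data determine where each piece lies in $w'$, because every added walk has the trace of $\Omega$. Hence each $w'$ arises from at most $e^{O(j)}$ traces $w$. Letting $n\to\infty$ gives
\[
(1+O(1/\ell))\,h_{C\ell}\ge h_{k'}-O(1/\ell).
\]
Since $h_{C\ell}\le\log|T_o|$, we get $h_{k'}-h_{C\ell}=O(1/\ell)$ uniformly in $k'$. Take $\ell=\lfloor k/C\rfloor$ and let $k'\to\infty$.
\end{proof}

The order $1/k$ cannot be improved.

\begin{example}\label{slow}
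Take one fully observed group with $\kappa_1=1$. The template has initial state $0$ and the following transitions, where $i\in\{1,2\}$:
\begin{gather*}
0\xrightarrow{x}U\xrightarrow{y}0,\qquad 0\xrightarrow{a,\,a',\,d}D\xrightarrow{f}0,\qquad 0\xrightarrow{g}1,\\
1\xrightarrow{y}1',\qquad 2\xrightarrow{x}2',\qquad i'\xrightarrow{d}i''\xrightarrow{c}i,\qquad i'\xrightarrow{c}3-i .
\end{gather*}
Let $L({\bf S})$ consist of the prefixes of $g(a+a'+xydcf)^*$. Call $a$ and $a'$ short jobs, and $xydcf$ a long job.

The one agent that executes $g$ must execute every $c$. It therefore starts each long job in a \emph{mode} $1$ or $2$. In mode $1$ it executes $y$, and the population of $U$ grows by one. In mode $2$ it executes $x$, and that population shrinks by one. So the mode changes at least once in every $k$ long jobs. It changes exactly when another agent executes $d$.

Consider $\alpha$ short and $\beta$ long jobs, of total length $n=\alpha+5\beta$, with $j$ changes of mode. Then $j\ge\beta/k-1$, and the population of $D$ is $\alpha+j-\beta\le k$. Hence $\beta\ge(n-k)/6$ and $\alpha-\beta\le k+1-\beta/k$. There are at most $2^{2\alpha+\beta}=2^{n/2+3(\alpha-\beta)/2}$ such job sequences, so
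\[
h_k\le\Big(\frac12-\frac1{4k}\Big)\log2 .
\]

Conversely, let $k\ge3\ell+1$. After $ga^\ell$ we can execute any sequence of blocks, each made of $\ell$ long and $\ell-1$ short jobs in any order. It suffices to change the mode in the last long job of each block. There are $2^{\ell-1}\binom{2\ell-1}{\ell}=2^{3\ell-o(\ell)}$ blocks, each of length $6\ell-1$. Thus $h_\infty=\frac12\log2$, and the loss is at least $(\log2)/(4k)$.
\end{example}

\section{Three Rates of Decay}\label{three}

The specification in Example~\ref{slow} admits only one agent into a part of the template. The next assumption excludes this.

\smallskip
\noindent (A3) The generator ${\bf S}$ is strongly connected, each event of $T_i$ labels a transition of ${\bf H}_i$, and some $\N_{k_0}$ contains a configuration $(z_0,m^+)$ with $m^+\ge\one$.
\smallskip

We call a run from $(z_0,k_0m_0)$ to $(z_0,m^+)$ a \emph{filling run}. With fresh agents it can be repeated any number of times. In this section and the next we assume (A3). We also assume that some $L_k$ is infinite, since otherwise the loss is zero.

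For a vector $v$ indexed by arcs, let $\partial v\in\RR^Z$ be its inflow minus its outflow. It is a \emph{circulation} if $\partial v=0$. A vector $x\in\RR_{\ge0}^\E$ is a \emph{stationary flow} if $\Delta x=0$ and $\partial\lambda x=0$. A \emph{class} is a set $A$ of arcs that is maximal among the nonempty, strongly connected supports of vectors $\lambda x$ with $x$ stationary.

Fix a class $A$. Let $V\subseteq\RR^A$ be its space of circulations, and let $\E_A$ consist of the unobservable moves and the moves with arc in $A$. The arc frequencies that the agents can sustain form the polyhedral cone
\[
\C=\{\lambda x: x\in\RR_{\ge0}^{\E_A}\text{ is stationary}\}\subseteq V.
\]
For $v\ge0$, let $v_{(a)}$ be the total weight of the arcs that have the same source as $a$. Put
\begin{equation}\label{program}
\HH(v)=-\sum_{a\in A}v_a\log\frac{v_a}{v_{(a)}},\qquad
h_A=\max\{\HH(v): v\in\C,\ \one\cdot v=1\}.
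\end{equation}
The function $\HH$ is concave. Among all nonnegative circulations on $A$ of total weight one, it has a unique maximizer $\hat p$, which is positive \cite{Parry}.

\begin{definition}
The class $A$ has \emph{type I} if $\C=V\cap\RR^A_{\ge0}$. It has \emph{type II} if it is not of type I and $\hat p$ is an interior point of $\C$ in $V$. Otherwise it has \emph{type III}. It is \emph{dominant} if no class has a larger value $h_A$.
\end{definition}

Our main result follows. The constants $\Lambda_A\in(0,\infty)$ are defined in \eqref{Lambda} below.

\begin{theorem}\label{main}
Suppose that (A1)--(A3) hold and that some $L_k$ is infinite. Then $h_\infty=\max_Ah_A$, and the loss behaves as follows.
\begin{enumerate}
\item[(i)] If some dominant class has type I, then $h_k=h_\infty$ for all large $k$.
\item[(ii)] If no dominant class has type I and some dominant class has type II, then $h_\infty-h_k=e^{-\Theta(k)}$.
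\item[(iii)] If all dominant classes have type III, then $k^2(h_\infty-h_k)$ converges to the least $\Lambda_A$ of a dominant class.
\end{enumerate}
\end{theorem}

The theorem reduces to a statement about one class, which is proved in Section~\ref{proofs}. Let $W_k(A)$ be the set of paths in $A$ that are traces of runs in $\N_k$, from any configuration. This set is closed under factors and increases with $k$.

\begin{proposition}\label{oneclass}
As $k\to\infty$, the difference $h_A-h(W_k(A))$ is eventually zero for type I, is $e^{-\Theta(k)}$ for type II, and is $(\Lambda_A+o(1))/k^2$ for type III.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
The move counts of a closed walk of $\N_k$ form a stationary flow. The arcs used by the closed walks at one configuration therefore lie in one class. By (F1), $h_k=\max_Ah(W_k(A))$. There are finitely many classes. By Proposition~\ref{oneclass}, $h_\infty=\max_Ah_A$, and for large $k$ the loss is the least of the differences $h_A-h(W_k(A))$ over the dominant classes.
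\end{proof}

\subsection{The optimal Markov chain}

Let $p$ be a maximizer in \eqref{program}. If $p$ is interior to $\C$ in $V$, then $p=\hat p$ by concavity. Hence $p$ is interior for types I and II, and it is not interior for type III.

\begin{lemma}
The vector $p$ is positive on $A$. With $c_a=-\log(p_a/p_{(a)})-h_A$, we have $c\cdot p=0$ and $c\cdot v\le0$ for all $v\in\C$.
\end{lemma}
\begin{proof}
If $p$ is not positive, strong connectivity gives an arc $a$ with $p_a=0<p_{(a)}$. Mix $p$ with a fraction $\eps$ of a positive normalized vector of $\C$. The term of $a$ in $\HH$ gains order $\eps\log(1/\eps)$, and every other term loses at most $O(\eps)$. This contradicts maximality. The other claims are the first-order conditions for \eqref{program}, since $\partial\HH/\partial v_a=-\log(v_a/v_{(a)})$.
\end{proof}

Let $\PP_z$ be the law of the Markov chain that starts at $z$ and takes an outgoing arc $a\in A$ with probability $p_a/p_{(a)}$. Its stationary arc frequencies are $p$. Each path $w$ in $A$ from $z$ satisfies
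\begin{equation}\label{measure}
\PP_z(w)=\exp(-|w|h_A-c\cdot[w]).
\end{equation}
Let $\psi(w)$ be the orthogonal projection of $[w]$ onto $V$. It is additive under concatenation. Since $\partial[w]$ is bounded, $\psi(w)=[w]+O(1)$.

We use two standard properties of finite irreducible chains. Both follow by writing $[w]-|w|p$ as a martingale with bounded increments plus a bounded term \cite[Ch.~17]{MT}. First, Azuma's inequality gives, for paths of length $n$ and a constant $C$,
\begin{equation}\label{azuma}
\PP_z\big(\|[w]-np\|\ge y\big)\le C e^{-y^2/(Cn)}.
\end{equation}
Second, from each starting state, $\psi(w)-|w|p$ converges under diffusive scaling to a Brownian motion. This limit is nondegenerate on $\{v\in V:\one\cdot v=0\}$. Indeed, a function of the arcs has asymptotic variance zero only if it is a constant plus a potential difference.

We also need linear programming duality. Let $c'\in\RR^A$ be nonpositive on $\C$, so that the maximum of $c'\cdot\lambda x$ over stationary flows on $\E_A$ is zero. A linear program with a finite optimum has a strictly complementary primal-dual solution \cite{GT}. Hence there are $\phi\in\RR^Q$, $\chi\in\RR^Z$ and $\theta\in\RR_{\ge0}^{\E_A}$ such that
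\begin{equation}\label{dual}
c'\cdot\lambda x=\phi\cdot\Delta x+\chi\cdot\partial\lambda x-\theta\cdot x\qquad\text{for all }x\in\RR^{\E_A},
\end{equation}
and $\theta_e=0$ exactly when $e$ is used by a stationary flow with $c'\cdot\lambda x=0$. In particular, a run in $\N_k$ with move counts $x$ and trace $w$ in $A$ satisfies
\begin{equation}\label{slack}
c'\cdot[w]=O(k)-\theta\cdot x.
\end{equation}

\subsection{The constant of a class of type III}

Let $A$ have type III. Let $\E_0$ be the set of moves used by stationary flows with $\lambda x=p$, and let $x^*$ be such a flow with support $\E_0$. Let $\E_1\supseteq\E_0$ be the set of moves with $\theta_e=0$ in \eqref{dual} for $c'=c$. Since $p$ is positive, we can choose a linear map $\sigma:\RR^A\to\RR^{\E_0}$ with $\lambda\sigma=\mathrm{id}$ and $\sigma p=x^*$. Put $\Phi=\Delta\sigma$, $Y=\Phi(V)$, and
\begin{align*}
K&=\{\Delta y: y\in\RR^{\E_1},\ \lambda y=0,\ y_e\ge0\text{ for }e\notin\E_0\},\\
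X&=\{m_0+\Delta x: x\in\RR^\E_{\ge0},\ \partial\lambda x=0\}\cap\RR^Q_{\ge0}.
\end{align*}
The map $\Phi$ gives the nominal effect of an observation. The cone $K$ contains the corrections obtained by explaining the same observation with other moves. The set $X$ describes the available distributions of agents. It is a polytope, because moves preserve the number of agents. The split between $\E_0$ and $\E_1\setminus\E_0$ follows Harrison's basic and nonbasic activities in Brownian networks \cite{Har}.

For a path $w=a_1\cdots a_n$ and a scale $k$, let $f_w$ be the polygonal function with $f_w(j/k^2)=\Phi\psi(a_1\cdots a_j)/k$. Since $\Phi p=0$, under $\PP_z$ it converges weakly, on bounded time intervals, to a Brownian motion $B$ that is nondegenerate on $Y$.

A \emph{regulator} is a function $u$ with $u(0)=0$ and $u(s')-u(s)\in K$ whenever $s\le s'$. The \emph{width} $\wid(f)$ of a continuous function $f:[0,t]\to Y$ is the infimum of all $\rho>0$ such that, for some regulator $u$, the range of $f+u$ lies in a translate of $\rho X$. Define
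\begin{equation}\label{Lambda}
\Psi(t)=\PP\big(\wid(B|_{[0,t]})\le1\big),\qquad \Lambda_A=-\lim_{t\to\infty}\frac1t\log\Psi(t).
\end{equation}
Proposition~\ref{oneclass} implies that $\Lambda_A$ does not depend on the choices made.

Let $r>0$ be such that $X$ contains a ball of radius $r$ of its affine hull $\aff X$. By convexity,
\begin{equation}\label{ball}
\{\xi\in\aff X:\dist(\xi,X)\le\eta\}\ \text{ lies in a translate of }\ (1+\eta/r)X.
\end{equation}
For $d\in X$ and $\eta>0$, let $O_{d,\eta}$ be the set of continuous $f:[0,t]\to Y$ such that $\sup_s\dist(d+f(s)+u(s),X)<\eta$ for some regulator $u$. This set is open in the supremum norm.

\begin{lemma}\label{width}
\begin{enumerate}
\item[(a)] $Y+K$ is a linear subspace parallel to $\aff X$.
\item[(b)] The width is positively homogeneous and continuous in the supremum norm.
\item[(c)] For each $\eta>0$ there is a finite set $D_\eta\subseteq X$ such that, for all $t$, we have $\Psi(t)\le\sum_{d\in D_\eta}\PP(B|_{[0,t]}\in O_{d,\eta})$.
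\item[(d)] The limit $\Lambda_A$ exists, and $0<\Lambda_A<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show that $Y+K=\{\Delta y:y\in\RR^{\E_1},\ \lambda y\in V\}$. The inclusion from left to right is clear. Conversely, adding a stationary flow with support $\E_1$ makes $y\ge0$ without changing $\Delta y$. Then $y=\sigma\lambda y+(y-\sigma\lambda y)$ shows that $\Delta y\in Y+K$. Moreover, the positive vector $m^+/k_0\in X$ stays in $X$ when a small positive multiple of $\Delta y$ is added.

(b) The width is positively homogeneous and subadditive, because $K$ is a convex cone and $X$ is convex. By (a), $\wid(f)\le\sup_s\|f(s)\|/r$. Hence it is Lipschitz.

(c) Let $D_\eta$ be an $\eta/2$-net of $X$, and suppose that $f(0)=0$ and $\wid(f)\le1$. For $\rho>1$ arbitrarily close to $1$ there are a regulator $u$ and a point $\xi\in X$ such that $\rho\xi+f+u$ stays in $\rho X$. Thus $f\in O_{d,\eta}$ for a net point $d$ nearest to $\xi$.

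(d) Restricting $f$ or adding a constant does not increase its width. Independence of increments gives $\Psi(t+t')\le\Psi(t)\Psi(t')$, so the limit exists and is at least $-\log\Psi(1)$. It is finite because $B$ stays in the ball of radius $r$ up to time $t$ with probability at least $e^{-O(t+1)}$.

Since $p$ is not interior to $\C$, there is a nonzero $c'\in V$ that is nonpositive on $\C$ and satisfies $c'\cdot p=0$. In \eqref{dual} for this $c'$, the vector $\theta$ vanishes on $\E_0$. It follows that $\phi\cdot\Phi v=c'\cdot v$ for $v\in V$, and that $\phi$ is nonnegative on $K$. By the first property, $\phi\cdot B(1)$ is a nondegenerate Gaussian variable. By the second, width at most one implies $\phi\cdot B(1)\le\|\phi\|\operatorname{diam}X$. Hence $\Psi(1)<1$.
\end{proof}

When all corrections are reversible, the constant is a classical quantity.

\begin{proposition}\label{dirichlet}
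Suppose that $\E_0=\E_1$, which holds in particular if $p$ is in the relative interior of $\C$. Then $K$ is a subspace. Let a bar denote the image in $\RR^Q/K$, and let $\mathcal L$ be the infinitesimal generator of $\bar B$ on $\bar Y$. Then $\Lambda_A$ is the infimum of the principal Dirichlet eigenvalues of $-\mathcal L$ on those slices $(\bar X-d)\cap\bar Y$, $d\in\bar X$, that have nonempty interior in $\bar Y$.
\end{proposition}
\begin{proof}
If $p$ is relatively interior and $x$ is a stationary flow on $\E_A$, then $p-\eps\lambda x\in\C$ for small $\eps$. Thus $x$ is supported on $\E_0$, and $\E_0=\E_1$.

When $K$ is a subspace, $\wid(f)$ is the infimum of all $\rho$ such that $\bar f$ stays in a translate of $\rho\bar X$. Brownian motion started inside a bounded convex domain stays there with a probability whose exponential decay rate is the principal Dirichlet eigenvalue. Choosing $d$ in the interior of its slice shows that $\Lambda_A$ is at most the stated infimum.

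Conversely, by \eqref{ball}, each event in Lemma~\ref{width}(c) confines $\bar B$ to one fixed slice dilated by $1+\eta/r$. This dilation divides the eigenvalue by $(1+\eta/r)^2$, and a slice with empty interior contributes probability zero. Let $\eta\to0$.
\end{proof}

\begin{example}
Take one fully observed group, $\kappa_1=1$ and $F=\{a,b\}^*$. There is one class, and $\hat p=(\frac12,\frac12)$. The templates generating the prefixes of the following expressions all have $h_\infty=\log2$.
\begin{center}
\begin{tabular}{llll}
template & generators of $\C$ & type & loss\\ \hline
$a^*+b^*$ & $(1,0),(0,1)$ & I & $0$ for $k\ge2$\\
$(a(a+b)b)^*$ & $(2,1),(1,2)$ & II & $e^{-\Theta(k)}$\\
$(ab)^*$ & $(1,1)$ & III & $\sim\pi^2/(2k^2)$\\
$(ab+b)^*$ & $(1,1),(0,1)$ & III & $\sim\pi^2/(8k^2)$
\end{tabular}
\end{center}
The last two rows can be checked directly. Their strings are the walks on a path with $k+1$ vertices, with a loop at one end in the last row. The growth rates are $2\cos\frac{\pi}{k+2}$ and $2\cos\frac\pi{2k+3}$. In the last row $K$ is a ray, so one-sided regulators do occur.
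\end{example}

\begin{example}
Consider the small factory, as in \cite{LKL}, with $\kappa_1=\kappa_2=1$. An idle machine of group $i$ starts work by event $i1$. It then returns to idle by $i0$, or it breaks down by the unobservable event $i2$ and returns to idle by the repair $i3$. The specification is a buffer of capacity two, filled by $10$ and emptied by $21$. Assumption (A3) holds with $k_0=3$.

There is one class, containing all arcs. The cone $\C$ consists of the nonnegative circulations in which the weight of $i1$ equals the total weight of $i0$ and $i3$, for $i=1,2$. It has empty interior in $V$, so the type is III. The positive vector $p$ is relatively interior. The space $K$ is spanned by the effects of the breakdowns. With the fractions of non-idle machines as coordinates, $\bar X$ is the unit square and $\bar Y=\RR^2$.

Give weight $y_i$ to the arcs of $i1$, and weight $1/y_i$ to the arcs of $i0$ and $i3$. The weighted matrix of the buffer is tridiagonal, with spectral radius
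\[
\varrho=y_1+1/y_1+2/y_2+\sqrt{2y_2/y_1}.
\]
Let $\alpha\approx1.15096$ be the positive root of $\alpha^6=\alpha^2+1$. The function $\varrho$ has a critical point at $(\alpha^3,2\alpha)$, with value $\varrho_*=2\alpha^3+2/\alpha\approx4.787$. The Markov chain obtained by Perron normalization at this point has zero drift. Its arc frequencies therefore lie in $\C$ and have entropy $\log\varrho_*$. This is optimal by the variational formula \eqref{variational} below.

The covariance of $\bar B$ is the Hessian of $\log\varrho$ in the variables $\log y_i$. Hence $h_\infty=\log\varrho_*$, and the loss is asymptotic to $\Lambda/k^2$, where $\Lambda$ is the principal Dirichlet eigenvalue on the unit square of
\[
-\frac1{2\varrho_*}\Big[\Big(2\alpha^3-\frac1{2\alpha}\Big)\partial_1^2-\frac1\alpha\,\partial_1\partial_2+\frac3{2\alpha}\,\partial_2^2\Big].
\]
Bounding the mixed term by the two squares gives $\Lambda\ge\pi^2\alpha^3/\varrho_*>3.14$. A product of sines as test function gives $\Lambda\le\pi^2(2\alpha^3+1/\alpha)/(2\varrho_*)<4.04$.
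\end{example}

\section{Proof of Proposition~\ref{oneclass}}\label{proofs}

We fix a class $A$ and write $W_k=W_k(A)$. We first show that agents may be treated as divisible, as in continuous Petri nets \cite{RTS}, while a prescribed trace is kept exactly.

\subsection{From fractional agents to runs}

Let $w=a_1\cdots a_n$ be a path of ${\bf S}$, and let $b\ge1$. A \emph{$b$-schedule} for $w$ is a continuous nondecreasing function $x:[0,n]\to\RR^\E_{\ge0}$ with $x(0)=0$ and $\|\lambda x(j)-[a_1\cdots a_j]\|\le b$ for all integers $j\le n$. The next proof uses a greedy form of the chairman assignment \cite{Tij}.

\begin{lemma}\label{round}
There is a constant $C_0$ with the following property. Let $x$ be a $b$-schedule for a path $w$ from $z$, and let $m\in\mathbb N^Q$ satisfy $m+\Delta x(t)\ge C_0b\one$ for all $t$. Then $w$ is the trace of a run from $(z,m)$ whose final vector is within $C_0b$ of $m+\Delta x(|w|)$.
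\end{lemma}
\begin{proof}
Fix an arc $a$. By (A3) it belongs to at least one move. The coordinates $x_e(t)$ of its moves are nondecreasing and have sum $\nu(t)=(\lambda x(t))_a$. They are thus nondecreasing $1$-Lipschitz functions $y_e(\nu)$ of $\nu$. Extend them to all $\nu\ge0$ by letting one coordinate grow, so that their sum is always $\nu$.

For the $i$-th occurrence of $a$, choose a move $e$ that maximizes $y_e(i)-N_e$, where $N_e$ counts the previous choices of $e$. These differences sum to one, so the chosen difference is positive. By induction, after each choice all differences exceed $-1$ and sum to zero. They are therefore bounded by $|\E|$ in absolute value.

Execute the move chosen for $a_j$ at time $j$. Execute an unobservable move $e$ whenever $x_e$ reaches a new integer. At any time $t$, the number of occurrences of $a$ executed so far differs from $\nu(t)$ by at most $b+1$. Hence the move counts at time $t$ are $x(t)+O(b)$. If $C_0$ is large, all template states remain occupied, so every move is enabled.
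\end{proof}

\begin{lemma}\label{realize}
\begin{enumerate}
\item[(a)] Every configuration $(z,m)$ of $\N_k$ satisfies $\dist(m,kX)=O(1)$.
\item[(b)] There is a constant $C_1$ with the following property. Let $x$ be a $b$-schedule for a path $w$ in $A$, and let $0\le s\le b^2$. If some $m\in sX$ satisfies $m+\Delta x(t)\ge0$ for all $t$, then $w\in W_k$ for all $k\ge s+C_1b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Precede the run to $(z,m)$ by $|Z|$ filling runs on additional agents. Afterwards these agents suffice to return to $z_0$ in fewer than $|Z|$ moves. The final vector is $m+O(1)$, and it lies in $(k+k_0|Z|)X$.

(b) Write $m=s(m_0+\Delta y)$ with $y\ge0$ and $\partial\lambda y=0$. By combining fixed choices for the vertices of $X$, we may take $\|y\|=O(1)$. Let $j=1+\lfloor\sqrt s\rfloor$. Decompose $(s/j)\lambda y$ into simple cycles, round their multiplicities down, and attach them to a fixed closed walk through all states of ${\bf S}$. This gives a nonempty closed walk $v$ at $z_0$ with $[v]=(s/j)\lambda y+O(1)$. The linear function from $0$ to $sy$ is a schedule for $v^j$ with error $O(j+s/j)=O(b)$.

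Let $C$ be a large constant, and take $k\ge\lceil s\rceil+k_0\lceil Cb\rceil$. Filling runs lead to a vector that is at least $sm_0+Cb\one$. The segment from $sm_0$ to $m$ is nonnegative, so Lemma~\ref{round} executes $v^j$. Fewer than $|Z|$ further moves lead to the first state of $w$. The vector is then at least $m+(C-O(1))b\one$, and Lemma~\ref{round} executes $w$.
\end{proof}

\subsection{Types I and II}

For these types $p$ is interior to $\C$, so $c$ vanishes on $V$. By \eqref{measure}, every path in $A$ has probability $e^{-|w|h_A+O(1)}$. In particular, the set of all paths in $A$ has entropy $h_A$.

\emph{Type I.} For each simple cycle $\gamma$ of $A$, fix a stationary flow $x_\gamma$ with $\lambda x_\gamma=[\gamma]$. Read a path $w$, erasing each simple cycle as soon as it closes. Let $x(j)$ be the sum of the flows of the cycles erased up to time $j$, and interpolate linearly. This is a $|Z|$-schedule with $\Delta x\equiv0$. By Lemma~\ref{realize}(b) with $s=0$, a single $W_k$ contains all paths in $A$.

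\emph{Type II.} Since $p$ is interior, \eqref{azuma} shows that a block $v$ of length $\ell$ has $\psi(v)\in\C$ with probability at least $1-e^{-\Omega(\ell)}$, from every state. Given a concatenation of such blocks, let $x$ grow linearly along each block $v$ by a stationary flow whose image under $\lambda$ is $\psi(v)$. This is an $O(\ell)$-schedule with $\Delta x\equiv0$. By Lemma~\ref{realize}(b), all these concatenations belong to $W_k$ for a suitable $\ell=\Theta(k)$. Hence
\[
h_A-h(W_k)\le-\frac1\ell\log\big(1-e^{-\Omega(\ell)}\big)\le e^{-\Omega(k)}.
\]

Since the type is not I, some simple cycle $\gamma$ has $[\gamma]\notin\C$. Choose $c'$ nonpositive on $\C$ with $c'\cdot[\gamma]>0$. By \eqref{slack}, $\gamma^j\notin W_k$ for some $j=O(k)$, so no path of $W_k$ has the factor $\gamma^j$. From every state, the chain produces this factor within $O(k)$ steps with probability at least $e^{-O(k)}$. Applying the Markov property to consecutive intervals gives $h_A-h(W_k)\ge e^{-O(k)}/O(k)=e^{-O(k)}$.

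\subsection{Type III}

From now on, $\phi$ and $\theta$ are the vectors of \eqref{dual} for $c'=c$.

\begin{lemma}\label{lower}
$\liminf_k k^2(h_A-h(W_k))\ge\Lambda_A$.
\end{lemma}
\begin{proof}
Fix $\eps>0$ and an integer $t\ge1$. Consider a run in $\N_k$ from $(z,m)$ whose trace $v=a_1\cdots a_{tk^2}$ lies in $A$, and which has at most $\eps k$ moves outside $\E_1$. Let $x(j)$ count its moves up to the $j$-th observable one, and let $x'(j)$ be the restriction of $x(j)$ to $\E_1$. Then
\[
\Delta x(j)=\Phi\psi(a_1\cdots a_j)+\Delta\big(x'(j)-\sigma\lambda x'(j)\big)+O(\eps k+1).
\]
The middle term, divided by $k$ and interpolated at the times $j/k^2$, is a regulator $u$. Let $d\in X$ be nearest to $m/k$. By Lemmas~\ref{width}(a) and~\ref{realize}(a), the function $d+f_v+u$ stays in $\aff X$, within $O(\eps+1/k)$ of $X$. For large $k$, \eqref{ball} gives $\wid(f_v)\le1+C\eps$, where $C$ does not depend on $\eps$ or $t$. Call a path of length $tk^2$ \emph{narrow} if it satisfies this inequality.

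Choose $\delta>0$ with $\theta_e\ge\delta$ outside $\E_1$. Suppose that $w\in W_k$ consists of $J$ blocks of length $tk^2$, of which $i$ are not narrow. Any run with trace $w$ has at least $i\eps k$ moves outside $\E_1$. Thus \eqref{slack} gives $c\cdot[w]\le O(k)-i\delta\eps k$. By \eqref{measure} and the Markov property, the number of paths of length $Jtk^2$ in $W_k$ is at most
\[
e^{O(k)}\,e^{Jtk^2h_A}\Big(\max_z\PP_z(\text{narrow})+e^{-\delta\eps k}\Big)^J.
\]
By Lemma~\ref{width}(b), weak convergence and Brownian scaling,
\[
\limsup_k\PP_z(\text{narrow})\le\Psi\big(t/(1+C\eps)^2\big).
\]
Since $W_k$ is closed under factors, these lengths determine its entropy. Letting $J\to\infty$ and then $k\to\infty$, we obtain
\[
\liminf_kk^2(h_A-h(W_k))\ge-\frac1t\log\Psi\big(t/(1+C\eps)^2\big).
\]
Now let $t\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{lemma}\label{upper}
$\limsup_k k^2(h_A-h(W_k))\le\Lambda_A$.
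\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$ and an integer $t\ge1$, and let $N=|D_\eta|$. By Lemma~\ref{width}(c), some $d\in X$ has $\PP(B|_{[0,t]}\in O_{d,\eta})\ge\Psi(t)/N$. Call a path \emph{regular} if each of its factors $v$ with $|v|\le3k^{3/2}$ satisfies $\|[v]-|v|p\|\le k^{5/6}$. By \eqref{azuma} and a union bound, a path of length at most $tk^2$ is regular with probability tending to one.

\emph{Step 1: many paths of small width.}
We run the chain in rounds and keep track of a position in $\aff X$. Each round starts at a position $\xi\in d+Y$ with $\|\xi-d\|<\eta$. Initially $\xi=d$. A round has two blocks.

The first block has length $tk^2$. We require that it be regular and that its function $f$ belong to $O_{d,\eta}$. Since this set is open, the probability is at least $\Psi(t)/(2N)$ for large $k$, from every state. With a corresponding regulator $u$, the position moves along $\xi+f+u$. It stays within $2\eta$ of $X$ and ends at a point $\xi'\in d+Y+K$.

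By Lemma~\ref{width}(a) and (F2), we can write $d-\xi'=y+y'$ with $y\in Y$, $y'\in K$ and $\|y\|=O(1)$, uniformly in $t$. The second block has length $k^2$. We require that it be regular and that its function $f$ satisfy $\sup_{s\le1}\|f(s)-sy\|<\eta$. Brownian motion stays in any tube around such a segment with positive probability, and a finite net covers the possible vectors $y$. Hence, for large $k$, this event has probability at least some $\beta>0$ that depends on $\eta$, but not on $t$, $y$ or the state. The position moves along
\[
\xi'+f(s)+sy'=(1-s)\xi'+sd+(f(s)-sy).
\]
It stays within $3\eta$ of $X$ and ends at $d+f(1)-y$, from where the next round can start.

The paths $w$ that consist of $J$ successful rounds have total probability at least $(\beta\Psi(t)/(2N))^J$. By \eqref{ball}, after one fixed translation all their positions lie in $\rho X$, where $\rho=1+3\eta/r$.

\emph{Step 2: these paths are traces.}
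Cut the blocks of such a path $w$ into pieces $w_1,w_2,\dots$ with lengths between $k^{3/2}$ and $3k^{3/2}$. Let $m^{(i)}\in\rho kX$ be $k$ times the translated position after $i$ pieces. The vector $m^{(i)}-m^{(i-1)}-\Phi\psi(w_i)$ belongs to $K$. Its norm is $O(k)$, by regularity and $\Phi p=0$. By (F2) it equals $\Delta y_i$, where $y_i$ is as in the definition of $K$ and $\|y_i\|=O(k)$. Put
\[
x_i=\sigma\psi(w_i)+y_i .
\]
Outside $\E_0$ we have $x_i=y_i\ge0$. On $\E_0$ we have $x_i=|w_i|x^*+O(k)$, which is positive for large $k$ because $|w_i|\ge k^{3/2}$. Moreover, $\lambda x_i=\psi(w_i)$ and $\Delta x_i=m^{(i)}-m^{(i-1)}$.

Let $x$ grow linearly by $x_i$ along $w_i$. By additivity of $\psi$ and regularity, this is an $O(k^{5/6})$-schedule for $w$. The vector $m^{(0)}+\Delta x$ stays in the convex set $\rho kX$. Lemma~\ref{realize}(b) gives $w\in W_{k'}$ for an integer $k'=\rho k+O(k^{5/6})$ that does not depend on $J$ or $w$.

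\emph{Step 3: counting.}
The vector $x(|w|)$ is supported on $\E_1$, and its image under $\lambda$ is the circulation $\psi(w)$. By \eqref{dual},
\[
c\cdot[w]=\phi\cdot\Delta x(|w|)+O(1)=O(k).
\]
By \eqref{measure}, $W_{k'}$ thus contains at least $e^{J(t+1)k^2h_A-O(k)}(\beta\Psi(t)/(2N))^J$ paths of length $J(t+1)k^2$. Let $J\to\infty$ and then $k\to\infty$. Since the sets $W_k$ increase,
\[
\limsup_kk^2(h_A-h(W_k))\le\rho^2\,\frac{-\log\Psi(t)+\log(2N/\beta)}{t+1}.
\]
Now let $t\to\infty$ and then $\eta\to0$.
\end{proof}

Lemmas~\ref{lower} and~\ref{upper} complete the proof of Proposition~\ref{oneclass}.

\section{Verification of the Conditions in Theorem~\ref{main}}\label{verif}

Assumption (A3) is decidable, since the existence of $m^+$ can be read from the coverability graph. The case of Theorem~\ref{main} can then be found without constructing any ${\bf M}(k)$.

\begin{proposition}
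Under the hypotheses of Theorem~\ref{main}, $e^{h_\infty}$ is a computable algebraic number, and it is decidable which of the cases (i)--(iii) holds.
\end{proposition}
\begin{proof}
We find the classes by the refinement of Kosaraju and Sullivan \cite{KS}. Start with the set of all arcs. By linear programming, keep only the arcs used by stationary flows whose arcs lie in the current set. Split them into strongly connected components, and repeat within each component. A strongly connected support is never split, so the nonempty stable sets are exactly the classes. For each class, compute integer generators of $\C$.

For positive weights $y\in\RR^A$, let $\varrho(y)$ be the spectral radius of the weighted adjacency matrix of $A$. The classical variational formula for the Perron root states that
\begin{equation}\label{variational}
\log\varrho(y)=\max\Big\{\HH(v)+\sum_av_a\log y_a:\ v\in V,\ v\ge0,\ \one\cdot v=1\Big\}.
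\end{equation}
If $\prod_ay_a^{g_a}\ge1$ for every generator $g$ of $\C$, then taking $v=p$ gives $\varrho(y)\ge e^{h_A}$. The weights $y_a=e^{-c_a}$ satisfy these constraints and give $e^{h_A}$ times a stochastic matrix. So $e^{h_A}$ is the minimum of $\varrho$ under the constraints.

This minimum is first-order definable over the real field. So is $\hat p$, which is expressed by the Perron vectors of the unweighted matrix \cite{Parry}. Tarski's quantifier elimination therefore computes the algebraic numbers $e^{h_A}$, compares them, and decides the type of each class.
\end{proof}

\begin{proposition}
Let $F=T^*$, so that $L_k=P_R(L({\bf M}(k)))$. Then (A3) can be ensured without changing any $L_k$. It can be decided in time polynomial in the size of the templates whether all $L_k$ are finite and, if not, which of the cases (i)--(iii) holds.
\end{proposition}
\begin{proof}
Take ${\bf S}$ with one state, and define usable states and events inductively. Initial states are usable. An event is usable if, in every template containing it, it labels a transition with a usable source. The target of a transition with a usable source and a usable event is usable.

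Runs involve only usable states and events, so we delete the others. Runs on disjoint sets of agents can be concatenated. By induction, each usable state can be occupied for some $k$, and hence all of them can be occupied at once. This gives (A3).

The arcs are now the observable events. A vector $v$ equals $\lambda x$ for a stationary flow $x$ if and only if it extends to a vector $y\in\RR^T_{\ge0}$ with the following property: each ${\bf H}_i$ has a nonnegative circulation of total weight $y_\tau$ on its $\tau$-transitions, for all $\tau\in T_i$. One direction takes marginals of $x$. The other distributes $y_\tau$ over the moves by the product of the normalized marginals. This is a linear system of polynomial size.

The events that can have positive weight form the only class $A$. If there are none, all $L_k$ are finite. Otherwise $V=\RR^A$ and $\hat p$ is uniform. The type is I if and only if $\C$ contains every unit vector $[a]$. The point $\hat p$ is interior if and only if, for each $a\in A$, the cone $\C$ contains $\one\pm\eps[a]$ for some $\eps>0$. All these tests are linear programs, and there are polynomially many of them.
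\end{proof}

\section{Conclusion}\label{concl}

We have quantified the behavior lost by computing a scalable supervisor from $k$ agents per group. Under (A1) and (A2), the entropy loss is $O(1/k)$, and this order is attained. Under the additional assumption (A3), the loss is eventually zero, exponentially small, or asymptotic to $\Lambda/k^2$. The case is determined by the position of the maximum-entropy arc frequencies relative to a polyhedral cone. Example~\ref{slow} shows that (A3) cannot simply be dropped.

We have not determined the exact exponent in the exponential case, nor the set of all rates that can occur without (A3). Specifications on unobservable events, controllability and nonblockingness are also left open. With these requirements the supervised language need not increase with $k$.

\end{document}
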